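\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{hyp}{Hypothesis}

\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\calX{\mathcal{X}}
\def\calY{\mathcal{Y}}
\def\calZ{\mathcal{Z}}
\def\calH{\mathcal{H}}

\title{On the Dimension Threshold for the\\ Wasserstein GAN Gradient Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein GAN is trained by freezing an optimal critic and differentiating through it. Houdard, Leclaire, Papadakis and Rabin showed that this derivative can fail to exist at every parameter. They attributed the failure to the singularity of the generated distribution, which is unavoidable when the latent dimension $k$ is smaller than the ambient one.
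We show that the relevant comparison is between $k$ and the dimension of the data.
For ReLU generators of rank $k$ and the $1$- or $2$-Wasserstein cost, the unregularized gradient formula holds at almost every parameter, for every data distribution whose support has Hausdorff dimension less than $k$.
The same is true for wide networks with analytic activations and all $p$-Wasserstein costs, when the data lie on analytic manifolds of dimension less than $k$.
The threshold is sharp. Data of dimension $k$ can break the formula on an open set of parameters, and for ReLU generators with quadratic cost, every distribution of dimension greater than $k$ breaks it almost everywhere.
\end{abstract}

\section{Introduction}

A generative network maps a latent space of moderate dimension into a much larger data space. The distribution it produces is singular, and the data distribution is commonly believed to be singular too~\cite{pope}. Optimal transport costs were brought into generative modeling because they remain informative for such pairs of measures.

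\paragraph{The gradient formula.}
The Wasserstein GAN (WGAN) of~\cite{arjovsky} rests on an envelope formula: the gradient of the transport cost equals the gradient of the dual objective at a fixed optimal critic, provided that both exist. Houdard, Leclaire, Papadakis and Rabin~\cite{hlpr21} observed that this proviso may never be met. Their example transports one Dirac mass to two, and they argued that the same difficulty arises whenever the generated distribution has no density.

The formula is known to hold after entropic regularization~\cite{sanjabi,hlpr21}, which changes the loss. Without regularization, sufficient conditions in terms of Laguerre cells are available for finite data sets~\cite{hlpr23}. This leaves open the case for which the WGAN was designed, namely a low-dimensional generator facing a low-dimensional continuous data distribution.

\paragraph{Transport from singular measures.}
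The question is whether a typical generated point is pulled in a single direction. Brenier's theorem~\cite{brenier} does not apply. For the quadratic cost, its conclusion holds for all targets only if the source charges no hypersurface which is the graph of a difference of convex functions~\cite{gigli}, and mass can indeed split between manifolds of equal dimension~\cite{gm,mr}. The theory of transport between unequal dimensions~\cite{mp} assumes a twist condition. Here, that condition asks that the data project injectively on the tangent spaces of the generator. Embedding theorems~\cite{syc} provide this when $k$ exceeds \emph{twice} the data dimension (Proposition~\ref{prop:twist}). Our results cover the remaining range, where the projections can have double points that no small perturbation removes.

\paragraph{Problem statement.}
Let $1\le k<d$. The latent law $\zeta$ is an absolutely continuous probability measure on $\R^k$ with compact support $\calZ$. The data law $\nu$ is any probability measure on $\R^d$ with compact support $\calY$. The generator is
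\[
g_\theta(z)=\varrho\big(Ah_\omega(z)+b\big),\qquad \theta=(\omega,A,b),\quad A\in\R^{d\times N},\quad b\in\R^d .
\]
The hidden layers $(\omega,z)\mapsto h_\omega(z)\in\R^N$ are locally Lipschitz, and $N\ge k$. The output function $\varrho$ is real-analytic with $\varrho'>0$ and acts coordinatewise. We call $\omega$ \emph{admissible} if $\omega'\mapsto h_{\omega'}(z)$ is differentiable at $\omega$ for $\zeta$-a.e.\ $z$. Almost every $\omega$ is admissible, by the theorems of Rademacher and Fubini.

Let $c(x,y)=|x-y|^p$ with $p\ge1$, and $\mu_\theta=g_\theta\sharp\zeta$. For $\psi\in C(\calY)$, put
\[
\psi^c(x)=\min_{y\in\calY}\,[c(x,y)-\psi(y)],\qquad
F(\psi,\theta)=\int\psi^c\,d\mu_\theta+\int\psi\,d\nu .
\]
By duality~\cite{villani}, the optimal transport cost from $\mu_\theta$ to $\nu$ is $W(\theta)=\max_\psi F(\psi,\theta)$. The maximizers are the \emph{Kantorovich potentials} at $\theta$.

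\begin{definition}
The gradient formula \emph{holds} at $\theta$ if, for every Kantorovich potential $\psi$, the function $\psi^c$ is differentiable $\mu_\theta$-a.e., both $W$ and $F(\psi,\cdot)$ are differentiable at $\theta$, and
\begin{equation}\label{eq:formula}
\nabla W(\theta)=\nabla_\theta F(\psi,\theta)
=\E_{Z\sim\zeta}\big[\partial_\theta g_\theta(Z)^T\,\nabla\psi^c(g_\theta(Z))\big].
\end{equation}
It \emph{fails} at $\theta$ if there is no Kantorovich potential $\psi$ for which $F(\psi,\cdot)$ is differentiable at $\theta$.
\end{definition}

For $p=1$, the function $\psi^c$ is an optimal $1$-Lipschitz critic and \eqref{eq:formula} is the formula of~\cite{arjovsky}. We consider two classes of networks. In both, $(\calZ_j)$ is a countable family of open sets whose union has full $\zeta$-measure.

\begin{hyp}[ReLU networks]\label{hyp:relu}
The function $\varrho$ is the identity and $h_\omega$ is affine on each $\calZ_j$. We say that $h_\omega$ has \emph{full rank} if all these affine maps are injective.
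\end{hyp}

\begin{hyp}[Wide analytic networks, of order $L$]\label{hyp:wide}
On each $\calZ_j$, the map $h_\omega$ is real-analytic and sends any $L$ distinct points to affinely independent vectors.
\end{hyp}

Hypothesis~\ref{hyp:wide} holds for almost all weights of a last hidden layer of width $(k+1)L$ (Lemma~\ref{lem:wide}). We write $\calH^s$ for Hausdorff measure, and $\dim\nu$ for the smallest Hausdorff dimension of a Borel set of full $\nu$-measure.

\begin{theorem}[Below the latent dimension]\label{thm:main}
Let $\omega$ be admissible. The gradient formula holds at $(\omega,A,b)$ for almost every $(A,b)$ in each of the following cases.
\begin{itemize}
\item[(a)] Hypothesis~\ref{hyp:relu} holds with full rank, $p\in\{1,2\}$ and $\calH^k(\calY)=0$. For other values of $p$, it suffices that $\calH^{k-1}(\calY)=0$.
\item[(b)] For some $m<k$, the set $\calY$ is covered by the images of countably many real-analytic maps defined on open subsets of $\R^m$, and Hypothesis~\ref{hyp:wide} holds with $L=2\lfloor k/(k-m)\rfloor$. Here $p\ge1$ is arbitrary.
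\end{itemize}
If $p>1$, then for almost every $(A,b)$ the optimal plan from $\mu_\theta$ to $\nu$ is moreover unique and induced by a map.
\end{theorem}

Only the last layer is required to be generic, but the gradient in \eqref{eq:formula} is taken with respect to all parameters.

\begin{theorem}[Above the latent dimension]\label{thm:fail}
Assume Hypothesis~\ref{hyp:relu}. If $p=2$ and $\dim\nu>k$, the gradient formula fails at $(\omega,A,b)$ for almost every $(A,b)$. The same is true for every $p\ge1$ if $\dim\nu>k+1$.
\end{theorem}

Proposition~\ref{prop:critical} complements these results with data of dimension exactly $k$ for which the formula fails on an open set. For $p=1$, it applies to both classes of networks.

\paragraph{Outline.}
Section~\ref{sec:fail} gives a geometric criterion for the formula and studies the failure cases. Section~\ref{sec:pos} proves Theorem~\ref{thm:main}. Section~\ref{sec:learn} discusses concrete architectures, finite samples and inexact critics.

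\section{Failure cases}\label{sec:fail}

\subsection{Kinks of the critic}

For $\psi\in C(\calY)$ we set
\[
G(x,y)=c(x,y)-\psi(y)-\psi^c(x)\ge0,\qquad \Gamma(x)=\{y\in\calY: G(x,y)=0\}.
\]
If $\psi$ is a Kantorovich potential, every optimal plan is concentrated on $\{G=0\}$. For $y\in\Gamma(x)$ and $y'\in\Gamma(x')$,
\begin{equation}\label{eq:cross}
G(x',y)+G(x,y')=c(x',y)+c(x,y')-c(x,y)-c(x',y').
\end{equation}
We call $x$ a \emph{kink} of $\psi$ if there are $y,y'\in\Gamma(x)$ such that $\nabla_xc(x,y)$ and $\nabla_xc(x,y')$ exist and differ. The kinks form a $\sigma$-compact set.

\begin{lemma}\label{lem:crit}
Let $\psi$ be a Kantorovich potential at $\theta$, and let $K$ be its set of kinks.
\begin{itemize}
\item[(i)] If $\omega$ is admissible and $\mu_\theta(K\cup\calY)=0$, then all the derivatives in \eqref{eq:formula} exist and \eqref{eq:formula} is true. If also $p>1$, the optimal plan is unique and induced by a map.
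\item[(ii)] If $\mu_\theta(K)>0$ and $\mu_\theta\perp\nu$, then $F(\psi,\cdot)$ is not differentiable at $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $x\notin K\cup\calY$. The cost is $C^1$ near $\{x\}\times\calY$. By Danskin's theorem, $\psi^c$ is differentiable at $x$, with gradient $\nabla_xc(x,y)$ for any $y\in\Gamma(x)$. The chain rule and dominated convergence give the second equality in \eqref{eq:formula}.

Lift an optimal plan to a coupling $\pi$ of $\zeta$ and $\nu$, and let $\Phi(\theta')=\int c(g_{\theta'}(z),y)\,d\pi$. Then $\Phi$ is differentiable at $\theta$, with the same gradient as $F(\psi,\cdot)$. Since $F(\psi,\cdot)\le W\le\Phi$ with equality at $\theta$, the same is true of $W$. For $p>1$ the map $\nabla_xc(x,\cdot)$ is injective, so $\Gamma(x)$ is a single point for $x\notin K$.

(ii) Optimal plans do not charge the diagonal, so $\Gamma(x)\setminus\{x\}$ is nonempty for $\mu_\theta$-a.e.\ $x$. Let $\theta_{\pm t}$ be obtained by adding $\pm t$ to the $i$-th coordinate of $b$. Let $x=g_\theta(z)$, and let $y,y'\in\Gamma(x)$ be points at which $\nabla_xc(x,\cdot)$ exists. Using $y$ as a competitor at $\theta_t$ and $y'$ at $\theta_{-t}$, we get
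\[
\limsup_{t\downarrow0}\frac{\psi^c(g_{\theta_t}(z))+\psi^c(g_{\theta_{-t}}(z))-2\psi^c(x)}{t}
\le \rho\,\big[\partial_{x_i}c(x,y)-\partial_{x_i}c(x,y')\big],
\]
where $\rho=\varrho'((Ah_\omega(z)+b)_i)>0$. The choice $y=y'$ shows that the left side is nonpositive almost everywhere. For some $i$, it is negative on a set of positive measure. The quotients are bounded, so Fatou's lemma gives
\begin{equation}\label{eq:corner}
\limsup_{t\downarrow0}\ t^{-1}\big[F(\psi,\theta_t)+F(\psi,\theta_{-t})-2F(\psi,\theta)\big]<0 .
\end{equation}
This excludes differentiability.
\end{proof}

For $p=1$, the failures obtained below affect all $1$-Lipschitz critics, and not only the $c$-transforms. If $f$ is an optimal critic, then $\psi=-f|_\calY$ is a Kantorovich potential and $f\le\psi^c$. The function $\theta'\mapsto\int f\,d(\mu_{\theta'}-\nu)$ therefore touches $F(\psi,\cdot)$ from below at $\theta$ and inherits \eqref{eq:corner}.

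\subsection{An example at the critical dimension}

\begin{proposition}\label{prop:critical}
Let $z_0$ be interior to $\calZ$. Assume that $g$ is smooth near $(\theta_0,z_0)$ and that $J=\partial_zg_{\theta_0}(z_0)$ has rank $k$. Assume also one of the following:
\begin{itemize}
\item $p=1$, $d\ge k+2$, and $g_{\theta_0}(z)\ne g_{\theta_0}(z_0)$ for all $z\in\calZ\setminus\{z_0\}$;
\item $p>1$, and for some unit vector $e$, the function $\langle e,g_{\theta_0}\rangle$ attains its maximum over $\calZ$ only at $z_0$, with a nondegenerate Hessian.
\end{itemize}
Then there is a measure $\nu$, supported on the union of a point and a $k$-dimensional disc, for which the gradient formula fails at every $\theta$ in a neighborhood of $\theta_0$.
\end{proposition}

\begin{proof}
Let $\calX=g_{\theta_0}(\calZ)$ and $x_0=g_{\theta_0}(z_0)$. We first choose $y_0,y_1\notin\calX$ and put
\[
\Delta_{\theta,y}(z)=c(g_\theta(z),y)-c(g_\theta(z),y_0).
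\]
The choice will ensure that $\Delta=\Delta_{\theta_0,y_1}$ has a unique minimizer $z_1$ on $\calZ$, close to $z_0$ and nondegenerate. It will also ensure that $\partial_y\nabla_z\Delta_{\theta_0,y}(z_1)$ has rank $k$ at $y=y_1$, and that $\nabla_xc(g_{\theta_0}(z_1),\cdot)$ takes different values at $y_0$ and $y_1$.

For $p>1$, take any $y_0\notin\calX$ and $y_1=Re$. As $R\to\infty$, the function $(\Delta-R^p)/(pR^{p-1})$ tends to $-\langle e,g_{\theta_0}\rangle$, uniformly on $\calZ$ and in $C^2$ near $z_0$. Since $\partial_y\nabla_xc$ is invertible off the diagonal, any large $R$ will do.

For $p=1$, let $T$ be the range of $J$. The directions from $x_0$ to the other points of $\calX$ form a set of dimension at most $k<d-1$. So there is a unit vector $e\notin T$ such that the line $x_0+\R e$ meets $\calX$ only at $x_0$. Let $e'$ be the reflection of $e$ across $T$, and put $y_0=x_0-e$ and $y_1=x_0-te'$ with $t>0$ small.

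As $v\to0$ with $x_0+v\in\calX$, the direction of $v$ approaches $T$. It follows that $y_1\notin\calX$ and, by compactness, that $|v|+1-|v+e|\ge a|v|$ for all $x_0+v\in\calX$ and some $a>0$. With $v=g_{\theta_0}(z)-x_0$,
\[
\Delta(z)-\Delta(z_0)=|v+te'|-t-|v+e|+1\ge a|v|-2t .
\]
All minimizers therefore satisfy $|z-z_0|\le Ct$. On the ball $|\xi|\le C$, the function $[\Delta(z_0+t\xi)-\Delta(z_0)]/t$ converges in $C^2$ to $|J\xi+e'|-1-\langle e,J\xi\rangle$. This limit has a positive definite Hessian because $e'\notin T$. Since $\nabla\Delta(z_0)=J^T(e'-e)=0$, we can take $z_1=z_0$. The mixed derivative is $-J^T(I-e'e'^T)/t$, which has rank $k$, and the two gradients are $e\neq e'$.

In both cases, take a small closed $k$-disc $D$ centered at $y_1$, along which the mixed derivative is invertible. The implicit function theorem gives a ball $B$ around $z_1$ with the following property. For $\theta$ near $\theta_0$ and $z\in B$, there is $y\in D$ such that $z$ is a critical point of $\Delta_{\theta,y}$. If the neighborhoods are small enough, $z$ is then the global minimizer of $\Delta_{\theta,y}$, the gradients $\nabla_xc(g_\theta(z),\cdot)$ at $y$ and $y_0$ differ, and $g_\theta(\calZ)$ misses $\{y_0\}\cup D$.

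Let $0<\varepsilon<\zeta(B)$, and let $\nu$ be $(1-\varepsilon)\delta_{y_0}$ plus $\varepsilon$ times the uniform law on $D$. Let $\psi$ be a Kantorovich potential at $\theta$. The points $z\in B$ with $y_0\in\Gamma(g_\theta(z))$ have measure at least $\zeta(B)-\varepsilon>0$. Take such a $z$ and the corresponding $y\in D$. The union of the sets $\Gamma(g_\theta(z'))$ over $z'\in\calZ$ is closed and has full $\nu$-measure, so $y\in\Gamma(g_\theta(z'))$ for some $z'$. With $x=g_\theta(z)$ and $x'=g_\theta(z')$, identity \eqref{eq:cross} gives
\[
G(x,y)+G(x',y_0)=\Delta_{\theta,y}(z)-\Delta_{\theta,y}(z')\le0 .
\]
Hence $y\in\Gamma(x)$ and $x$ is a kink. Lemma~\ref{lem:crit}(ii) applies.
\end{proof}

\subsection{Data above the critical dimension}

We use the Marstrand--Mattila slicing theorem~\cite[Chapter 10]{mattila} in the following form. Let $\nu_0$ be a compactly supported finite measure on $\R^n$ with $\iint|y-y'|^{-s}d\nu_0\,d\nu_0<\infty$ for some $s>r$. Then, for almost every linear map $\Pi:\R^n\to\R^r$, almost all conditional measures of $\nu_0$ on the fibers of $\Pi$ have no atoms. In particular, every measurable set on which $\Pi$ is injective is $\nu_0$-null. If $\dim\nu>r$, some nonzero restriction $\nu_0$ of $\nu$ satisfies the energy condition.

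\begin{proof}[Proof of Theorem~\ref{thm:fail}]
For each $j$, choose $k+1$ affinely independent points of $\R^N$ whose affine hull contains $h_\omega(\calZ_j)$. Let $x_0,\dots,x_k$ be their images under $v\mapsto Av+b$, and let $E_j$ be the affine hull of these images. The linear map $(A,b)\mapsto(x_0,\dots,x_k)$ is onto. In the first case of the theorem, let
\[
\Pi_j(y)=\big(\langle x_i-x_0,y\rangle\big)_{1\le i\le k},
\]
and in the second case let
\[
\Pi_j(y)=\big(|y|^2-2\langle x_i,y\rangle\big)_{0\le i\le k}.
\]
If $\Pi_j(y)=\Pi_j(y')$, then $c(\cdot,y)-c(\cdot,y')$ is constant on $E_j$. In the second case we even have $|x-y|=|x-y'|$ for all $x\in E_j$.

The second map is linear in $(y,|y|^2)\in\R^{d+1}$, and up to rescaling its rows it ranges over almost all such linear maps. We apply the slicing theorem to $\nu_0$ in the first case, and to its lift to the paraboloid in the second. For almost every $(A,b)$, no $\Pi_j$ is injective on a set of positive $\nu_0$-measure. Since $k<d$, Fubini's theorem also gives $\nu(E_j)=0$ for all $j$ and almost every $(A,b)$, so that $\mu_\theta\perp\nu$.

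Fix such parameters, and suppose that the kinks of some Kantorovich potential are $\mu_\theta$-null. Let $B_j$ be the union of the sets $\Gamma(x)\setminus\{x\}$ over the points $x\in E_j$ which are not kinks. These are Suslin sets, and their union has full $\nu$-measure.

Let $y,y'\in B_j$ come from $x,x'\in E_j$, and suppose that $\Pi_j(y)=\Pi_j(y')$. The right side of \eqref{eq:cross} vanishes, so $y'\in\Gamma(x)$. As $x$ is not a kink, $\nabla_xc(x,y)=\nabla_xc(x,y')$. This forces $y=y'$, where for $p=1$ we use $|x-y'|=|x-y|>0$. Thus $\Pi_j$ is injective on $B_j$, and $\nu_0(B_j)=0$ for every $j$, which is a contradiction. Lemma~\ref{lem:crit}(ii) therefore applies to every Kantorovich potential.
\end{proof}

\section{Gradient of the unregularized cost}\label{sec:pos}

Throughout this section $\calY$ is Lebesgue-null. Fubini's theorem in the variable $b$ gives $\mu_\theta(\calY)=0$ for almost every $(A,b)$. By Lemma~\ref{lem:crit}(i), it remains to show that the kinks outside $\calY$ carry no mass.

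\subsection{Preliminaries}

Outside $\calY$, the function $\psi^c$ is locally semiconcave, and so is its composition with any smooth map. We use Alexandrov's theorem~\cite[Theorem 14.25]{villani}: at almost every point, a semiconcave function has a second order expansion, and its gradient is differentiable with a symmetric derivative. We also need the standard covering argument behind the embedding theorems of~\cite{syc,bgs}.

\begin{lemma}\label{lem:proj}
Let $S\subset\R^d$ satisfy $\calH^k(S)=0$. For almost every $J\in\R^{d\times k}$, no nonzero $w\in S$ satisfies $J^Tw=0$.
\end{lemma}

\begin{proof}
We may assume that $|w|\ge1/R$ on $S$ and consider only $\|J\|\le R$. If $J^T$ annihilates a point within distance $r$ of $w_0\in S$, then $|J^Tw_0|\le Rr$. Such matrices have measure at most $C_Rr^k$. Now cover $S$ by balls centered in $S$ with $\sum r^k$ arbitrarily small.
\end{proof}

This already treats arbitrary architectures, with a loss of a factor two.

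\begin{proposition}\label{prop:twist}
Let $\omega$ be admissible, let $\partial_zh_\omega$ have rank $k$ at $\zeta$-a.e.\ point, and assume that $\calH^k(\calY\times\calY)=0$. For every $p\ge1$, the gradient formula holds for almost every $(A,b)$.
\end{proposition}

\begin{proof}
For $x\notin\calY$, the differences $\nabla_xc(x,y)-\nabla_xc(x,y')$ form a Lipschitz image of $\calY\times\calY$, to which Lemma~\ref{lem:proj} applies. For $\zeta$-a.e.\ $z$, the map $(A,b)\mapsto(x,J)=(g_\theta(z),\partial_zg_\theta(z))$ is a submersion. By Fubini's theorem, for almost every $(A,b)$ and $z$, the matrix $J^T$ annihilates no nonzero difference. At almost every $z$, the function $\psi^c\circ g_\theta$ is differentiable, and its gradient equals $J^T\nabla_xc(x,y)$ for every $y\in\Gamma(x)$. So $x$ is not a kink.
\end{proof}

\subsection{ReLU generators and arbitrary data}

Fix $\psi\in C(\calY)$ and an affine $k$-plane $E\subset\R^d$ with orthonormal coordinates, and let $u=\psi^c|_E$. Derivatives along $E$ are written $\nabla_E$. If $x\in E\setminus\calY$ is an Alexandrov point of $u$ and $y\in\Gamma(x)$, then
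\[
\nabla_Ec(x,y)=\nabla_E u(x),\qquad M(x,y):=\nabla_E^2c(x,y)-\nabla_E^2u(x)\succeq0 .
\]
The first lemma bounds the rank of $M$ by the dimension of the data.

\begin{lemma}\label{lem:rank}
Let $r\in\{1,\dots,k\}$ and $\calH^r(\calY)=0$. For almost every $x\in E\setminus\calY$ and every $y\in\Gamma(x)$, the matrix $M(x,y)$ has rank less than $r$.
\end{lemma}

\begin{proof}
A positive semidefinite matrix of rank at least $r$ is positive definite on some coordinate $r$-plane $V$. If $M(x,y)$ is such a matrix, there is an integer $n$ with
\begin{equation}\label{eq:growth}
G(x,y)=0,\qquad G(x+v,y)\ge|v|^2/n\quad\text{for all }v\in V,\ |v|\le1/n .
\end{equation}
Fix $V$, $n$ and a closed cube $Q\subset E\setminus\calY$ of diameter at most $1/n$. Let $K$ be the compact set of points $x\in Q$ which satisfy \eqref{eq:growth} for some $y\in\calY$. It suffices to show that $K$ is null.

Let $(x,y)$ and $(x',y')$ be two such pairs, with $x'-x\in V$. The map $\nabla_xc$ is Lipschitz on $Q\times\calY$, so \eqref{eq:cross} and \eqref{eq:growth} give
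\[
|x-x'|^2/n\le G(x',y)\le C\,|x-x'|\,|y-y'| .
\]
Each slice of $K$ parallel to $V$ is therefore a Lipschitz image of a subset of $\calY$, and has zero $r$-dimensional measure. We conclude by Fubini's theorem.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $p$ and $\calY$ be as in Theorem~\ref{thm:main}(a). For almost every $x\in E\setminus\calY$, any two points $y,y'\in\Gamma(x)$ either have the same orthogonal projection on $E$, or satisfy $\nabla_xc(x,y)=\nabla_xc(x,y')$.
\end{lemma}

\begin{proof}
Let $a,a'$ be the projections of $y,y'$. Put $\ell=|x-y|$, $\ell'=|x-y'|$ and $q=\nabla_Eu(x)$. Then
\[
q=p\,\ell^{p-2}(x-a)=p\,\ell'^{\,p-2}(x-a'),\qquad
\nabla^2_Ec(x,y)=p\,\ell^{p-2}I+\frac{p-2}{p}\,\ell^{-p}\,qq^T .
\]
If $\ell^{p-2}=\ell'^{\,p-2}$, then $a=a'$. This settles the case $p=2$.

Otherwise we may assume that $\ell^{p-2}>\ell'^{\,p-2}$. Then $M(x,y)-M(x,y')$ is positive definite on $q^\perp$. As $M(x,y')\succeq0$, the rank of $M(x,y)$ is at least $k-1$. For $p\notin\{1,2\}$, Lemma~\ref{lem:rank} excludes this at almost every $x$.

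For $p=1$ we have $|q|\le1$ and
\[
M(x,y)-M(x,y')=\Big(\frac1\ell-\frac1{\ell'}\Big)(I-qq^T).
\]
If $|q|<1$, then $M(x,y)$ has rank $k$, which Lemma~\ref{lem:rank} again excludes. If $|q|=1$, both $y$ and $y'$ lie in $E$, and both gradients $\nabla_xc$ are equal to $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $H_j$ be the Jacobian of $h_\omega$ on $\calZ_j$, and let $J_j=AH_j$. The linear map $A\mapsto J_j$ is onto $\R^{d\times k}$. Define
\[
\calY_j=\{y\in\calY:\ J_j^Ty'\neq J_j^Ty\ \text{ for all }y'\in\calY\setminus\{y\}\}.
\]
Apply Lemma~\ref{lem:proj} to $\calY-y$ for each $y$, and integrate with respect to $\nu$. For almost every $A$ and all $j$, we obtain that $\nu(\calY_j)=1$ and that $J_j$ has rank $k$.

Fix such an $A$ and a Kantorovich potential $\psi$. On $\calZ_j$, the generator agrees with an affine bijection onto a $k$-plane $E_j$, whose direction is the range of $J_j$. Since optimal plans have second marginal $\nu$, for $\zeta$-a.e.\ $z\in\calZ_j$ the set $\Gamma(g_\theta(z))$ contains a point $y\in\calY_j$. No other point of $\calY$ has the same projection on $E_j$ as $y$. By Lemma~\ref{lem:flat}, for almost every such $z$, all points of $\Gamma(g_\theta(z))$ give the same gradient as $y$. So $g_\theta(z)$ is not a kink.
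\end{proof}

\paragraph{Discussion.}
The gain of a factor two when injectivity is only required almost surely is due to Bara\'nski, Gutman and \'Spiewak~\cite{bgs}. Projection on a plane is also a classical device for the quadratic cost~\cite{castillon}. For $p=2$, the proof combines these two ideas. For $p\neq2$, the map $y\mapsto\nabla_Ec(x,y)$ depends on $x$. The optimal plan could then send each $x$ into the exceptional set of its own map, and Lemma~\ref{lem:rank} is what prevents this.

If the $H_j$ only have rank at least $r$, the result remains true with $r$ in place of $k$. It suffices to keep $r$ independent columns of each $H_j$ and to freeze the other latent coordinates. The sets $\calY_j$ do not depend on the frozen values.

\subsection{Curved generators and analytic data}

For a curved generator the tangent plane moves with $z$, and the difference of Hessians used above has no sign. We argue differently. A set of kinks of positive measure produces a smooth solution of an overdetermined system. This solution contains a short closed chain of transport pairs, and Sard's theorem rules out such chains.

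We call a set \emph{definable} if it is globally subanalytic. We use the following standard facts~\cite{vdm}. Analytic functions restricted to closed cubes are definable, and so is every set described from them by a first order formula. A definable set-valued map with nonempty values has a definable selection. The domain of a definable map splits into finitely many definable analytic manifolds on which the map is analytic. A definable subset of full dimension in such a manifold has nonempty interior.

\begin{lemma}\label{lem:smooth}
Let $Q\subset\R^k$ and $I_1,I_2\subset\R^m$ be closed cubes. Let $c_1,c_2$ be analytic near $Q\times I_1$ and $Q\times I_2$, and let $\Omega\subset Q\times I_1\times I_2$ be definable. Let $u$ be semiconcave on $Q$. Suppose that, for all $z$ in a set of positive measure, there are $s_1,s_2$ with
\begin{equation}\label{eq:system}
(z,s_1,s_2)\in\Omega,\qquad \nabla u(z)=\nabla_zc_1(z,s_1)=\nabla_zc_2(z,s_2).
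\end{equation}
Then there are a nonempty open set $U\subset Q$ and smooth functions $\tilde u,s_1,s_2$ on $U$ which satisfy \eqref{eq:system} everywhere on $U$, with $\tilde u$ in place of $u$.
\end{lemma}

\begin{proof}
Let $\mathcal D\subset\R^k\times\R^k$ be the definable set of pairs $(z,q)$ for which \eqref{eq:system} can be solved with $q$ in place of $\nabla u(z)$. Call a definable subset of $\mathcal D$ \emph{large} if it contains $(z,\nabla u(z))$ for a set of $z$ of positive measure. Let $\Lambda$ be a large set of minimal dimension. Any finite definable partition of $\Lambda$ has a large piece. We may thus assume that $\Lambda$ is an analytic manifold on which a solution $(s_1,s_2)$ is chosen analytically.

Let $z$ be an Alexandrov point of $u$ and a density point of $\{z:(z,\nabla u(z))\in\Lambda\}$. This set approaches $z$ from every direction. Hence the tangent space of $\Lambda$ at $(z,\nabla u(z))$ contains the graph of $\nabla^2u(z)$. The definable set
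\[
\Lambda'=\{\lambda\in\Lambda:\ T_\lambda\Lambda\text{ contains the graph of a symmetric matrix}\}
\]
is therefore large. By minimality, it has an interior point $\lambda_0$ relative to $\Lambda$.

The graph of a symmetric matrix is Lagrangian for the symplectic form $dq\wedge dz$, and a subspace which contains a Lagrangian subspace is coisotropic. So $\Lambda$ is a coisotropic manifold near $\lambda_0$. There are then smooth symplectic coordinates centered at $\lambda_0$ in which $\Lambda$ is a linear subspace~\cite[Section 21.2]{hormander}. In these coordinates, any Lagrangian subspace of $T_{\lambda_0}\Lambda$ defines a local Lagrangian submanifold contained in $\Lambda$.

Choose this subspace to be the graph of a symmetric matrix. In the original coordinates, the submanifold is then locally the graph of a closed $1$-form, hence of a gradient $\nabla\tilde u$. Composing the selection with $z\mapsto(z,\nabla\tilde u(z))$ gives $s_1$ and $s_2$.
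\end{proof}

The next lemma is the Moore bound for the girth of a graph (see~\cite{ahl}), with dimension in place of counting.

\begin{lemma}\label{lem:cycle}
Let $U\subset\R^k$ be open and nonempty, and let $f_1,f_2:U\to\R^m$ be smooth submersions with $m<k$. There are an even integer $n$ with $2\le n\le2\lfloor k/(k-m)\rfloor$ and distinct points $z_1,\dots,z_n\in U$ such that, with $z_{n+1}=z_1$,
\[
f_1(z_i)=f_1(z_{i+1})\ \text{ for odd }i,\qquad f_2(z_i)=f_2(z_{i+1})\ \text{ for even }i .
\]
\end{lemma}

\begin{proof}
Consider the bipartite multigraph whose vertices form two copies of $\R^m$, with one edge from $f_1(z)$ to $f_2(z)$ for each $z\in U$. Let $r=\lfloor k/(k-m)\rfloor$, so that $r(k-m)>m$. Fix $v\in f_1(U)$. The non-backtracking walks of length $r$ from $v$ are the tuples $(z_1,\dots,z_r)$ with $z_{i+1}\ne z_i$ and
\[
f_1(z_1)=v,\quad f_2(z_2)=f_2(z_1),\quad f_1(z_3)=f_1(z_2),\ \dots
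\]
Each equation is submersive in its new variable. The walks thus form a nonempty manifold of dimension $r(k-m)$. The final vertex is a continuous map from this manifold to $\R^m$, and it is not injective, by invariance of domain.

Two distinct non-backtracking walks with the same endpoints cannot lie in a forest. Their union therefore contains a cycle of at most $2r$ edges, which has even length because the graph is bipartite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: the exceptional set.}
Fix one of the sets $\calZ_j$, two analytic maps $\phi_1,\phi_2$ from the family covering $\calY$, and an even $n\le L$. For $\gamma=(z_1,\dots,z_n,t_1,\dots,t_n)$ with $z_i\in\calZ_j$, put $y_i=\phi_1(t_i)$ for odd $i$ and $y_i=\phi_2(t_i)$ for even $i$. With indices taken modulo $n$, let
\begin{equation}\label{eq:action}
S(A,b,\gamma)=\sum_{i=1}^n\big[c(g_\theta(z_i),y_i)-c(g_\theta(z_i),y_{i-1})\big].
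\end{equation}
Consider the open set where $g_\theta(z_i)\notin\{y_{i-1},y_i\}$ for all $i$ and $\nabla_{A,b}S\ne0$. In it, $\{S=0\}$ is a smooth hypersurface. A point of this hypersurface at which $\nabla_\gamma S=0$ is a critical point of the projection to $(A,b)$. By Sard's theorem, the corresponding parameters form a null set. Let $\mathcal N$ be the union of these null sets over the countably many choices made above.

\emph{Step 2: from kinks to a smooth solution.}
Suppose that, for some $\psi\in C(\calY)$, the kinks outside $\calY$ have positive $\mu_\theta$-measure. We show that $(A,b)\in\mathcal N$.

By countability, we can choose a cube $Q\subset\calZ_j$, maps $\phi_1,\phi_2$ and cubes $I_1,I_2$ in their domains with two properties. First, $g_\theta(Q)$ is disjoint from $\calY\cup\phi_1(I_1)\cup\phi_2(I_2)$. Second, for a set of $z\in Q$ of positive measure, $\Gamma(g_\theta(z))$ contains points $\phi_1(s_1)$ and $\phi_2(s_2)$, with $s_1\in I_1$ and $s_2\in I_2$, for which
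\[
w(z,s_1,s_2):=\nabla_xc(g_\theta(z),\phi_1(s_1))-\nabla_xc(g_\theta(z),\phi_2(s_2))\ne0 .
\]
Lemma~\ref{lem:smooth} applies to $u=\psi^c\circ g_\theta$, $\Omega=\{w\ne0\}$ and $c_\alpha(z,s)=c(g_\theta(z),\phi_\alpha(s))$ for $\alpha=1,2$. It provides $U,\tilde u,s_1,s_2$. Define on $U$
\[
\eta_\alpha(z)=\nabla_sc_\alpha(z,s_\alpha(z)),\qquad v_\alpha(z)=c_\alpha(z,s_\alpha(z))-\tilde u(z).
\]
By \eqref{eq:system}, $dv_\alpha=\eta_\alpha\cdot ds_\alpha$, and therefore $d\eta_\alpha\wedge ds_\alpha=0$. The differential of $(s_\alpha,\eta_\alpha):U\to\R^{2m}$ thus has an isotropic range, so its rank is at most $m$.

Shrink $U$ so that this rank is constant. In the coordinates given by the rank theorem, $s_\alpha$ and $\eta_\alpha$ depend only on the first $m$ coordinates. So does $v_\alpha$, since $dv_\alpha=\eta_\alpha\cdot ds_\alpha$. After shrinking $U$ again, we obtain submersions $f_1,f_2:U\to\R^m$ such that $(s_\alpha,\eta_\alpha,v_\alpha)$ is a function of $f_\alpha$.

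\emph{Step 3: a critical cycle.}
Let $z_1,\dots,z_n$ be given by Lemma~\ref{lem:cycle}, so that $n\le L$. Write $\alpha(i)=1$ for odd $i$ and $\alpha(i)=2$ for even $i$. Set $t_i=s_{\alpha(i)}(z_i)=s_{\alpha(i)}(z_{i+1})$. At the resulting point $\gamma$,
\begin{align*}
\nabla_{z_i}S&=\nabla\tilde u(z_i)-\nabla\tilde u(z_i)=0,\\
\nabla_{t_i}S&=\eta_{\alpha(i)}(z_i)-\eta_{\alpha(i)}(z_{i+1})=0,\\
S&=\sum_i\big[c_{\alpha(i)}(z_i,t_i)-c_{\alpha(i)}(z_{i+1},t_i)\big]
=\sum_i\big[\tilde u(z_i)-\tilde u(z_{i+1})\big]=0 .
\end{align*}
On the other hand,
\[
\nabla_{A,b}S=\sum_i (D_iw_i)\otimes(h_\omega(z_i),1),
\]
where $w_i=\pm w(z_i,s_1(z_i),s_2(z_i))\neq0$, and $D_i$ is the invertible diagonal matrix with entries $\varrho'(Ah_\omega(z_i)+b)$. The vectors $(h_\omega(z_i),1)$ are linearly independent by Hypothesis~\ref{hyp:wide}. Hence $\nabla_{A,b}S\ne0$ and $(A,b)\in\mathcal N$.
\end{proof}

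\paragraph{Discussion.}
The proof never uses the optimality of $\psi$. For almost every last layer, $F(\psi,\cdot)$ is thus differentiable at $\theta$ for \emph{all} $\psi\in C(\calY)$ at once, and the exceptional set is the same for all data distributions on $\calY$. This is the order of quantifiers which \cite{hlpr21} obtained by entropic regularization.

Chains of transport pairs and transversality were used by McCann and Rifford~\cite{mr} to study uniqueness of plans between manifolds of equal dimension. Here the gap between the dimensions forces a chain to close up, after a number of steps small enough for one network layer to control.

\section{Consequences for learning generative models}\label{sec:learn}

\subsection{Architectures}

Hypothesis~\ref{hyp:relu} holds for every ReLU or leaky ReLU network with an affine output layer. For fully connected leaky ReLU layers of nondecreasing widths, the rank is full for almost every $\omega$. Hypothesis~\ref{hyp:wide} follows from the dimension count below, which is an instance of the finite witness argument of~\cite{amir}.

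\begin{lemma}\label{lem:wide}
Let $h_\omega(z)=\big(\sigma(\langle a_l,\chi(z)\rangle+\beta_l)\big)_{1\le l\le N}$. Assume that $\sigma:\R\to\R$ is analytic and not a polynomial, and that $\chi$ is analytic and injective on each $\calZ_j$. If $N\ge(k+1)L$, then Hypothesis~\ref{hyp:wide} holds for almost all weights $(a_l,\beta_l)_{l\le N}$.
\end{lemma}

\begin{proof}
Fix distinct $z_1,\dots,z_L\in\calZ_j$ and a unit vector $\tau\in\R^L$. We claim that the analytic function
\[
P(a,\beta)=\sum_i\tau_i\,\sigma(\langle a,\chi(z_i)\rangle+\beta)
\]
is not identically zero. Choose $a$ so that the numbers $\langle a,\chi(z_i)\rangle$ are distinct, and $\beta$ so that $\sigma^{(r)}(\beta)\ne0$ for $0\le r<L$. If $P(ta,\beta)$ vanished for all $t$, differentiation at $t=0$ would give $\sum_i\tau_i\langle a,\chi(z_i)\rangle^r=0$ for $0\le r<L$. This Vandermonde system forces $\tau=0$, which proves the claim.

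The weights for which $\sum_i\tau_ih_\omega(z_i)=0$ therefore have codimension at least $N$. These sets are the fibers of an analytic set over the manifold of all $(z_1,\dots,z_L,\tau)$, whose dimension is $(k+1)L-1<N$. Their union is null.
\end{proof}

For example, the generator used in~\cite{hlpr21} has $k=128$ and hidden widths $256$, $512$ and $1024$. With $\tanh$ activations, Lemma~\ref{lem:wide} applies with $L=6$, and Theorem~\ref{thm:main}(b) covers analytic data of dimension up to $95$. With leaky ReLU activations and an affine output, Theorem~\ref{thm:main}(a) covers, for $p\in\{1,2\}$, every support of Hausdorff dimension less than $128$. The estimates of~\cite{pope} for common image data sets are below $50$.

\subsection{Finite samples and inexact critics}

A finite data set has dimension zero, so Theorem~\ref{thm:main} applies to it directly. The dimension of the underlying distribution still matters, because the critic is never exactly optimal. Below the threshold, a small duality gap is enough, however large the sample.

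\begin{proposition}\label{prop:robust}
Assume that the hypotheses of Lemma~\ref{lem:crit}(i) hold at $\theta$ for every Kantorovich potential, as they do for almost every last layer in Theorem~\ref{thm:main}. Let $\nu_n\to\nu$ weakly, with supports $\calY_n\subset\calY$. Let $\psi_n\in C(\calY_n)$ have duality gaps tending to zero for the transport from $\mu_\theta$ to $\nu_n$. Let $T_n(z)$ be any measurable minimizer of $c(g_\theta(z),\cdot)-\psi_n$ on $\calY_n$. Then
\[
\E_{Z\sim\zeta}\big[\partial_\theta g_\theta(Z)^T\,\nabla_xc(g_\theta(Z),T_n(Z))\big]\longrightarrow\nabla W(\theta).
\]
\end{proposition}

\begin{proof}
On $\calX=g_\theta(\calZ)$ and on $\calY$ respectively, let
\[
u_n(x)=\min_{y\in\calY_n}[c(x,y)-\psi_n(y)],\qquad \varphi_n(y)=\min_{x\in\calX}[c(x,y)-u_n(x)].
\]
Then $\varphi_n\ge\psi_n$ on $\calY_n$, and $u_n(x)+\varphi_n(y)\le c(x,y)$ with equality at $(g_\theta(z),T_n(z))$. Both families are equi-Lipschitz. After we normalize the additive constants, every subsequence has a further subsequence along which they converge uniformly, to $u$ and $\varphi$.

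We have $u\le\varphi^c$ on $\calX$. The transport costs from $\mu_\theta$ to $\nu_n$ converge to $W(\theta)$, so $\int u\,d\mu_\theta+\int\varphi\,d\nu\ge W(\theta)$. Thus $\varphi$ is a Kantorovich potential, and every limit point of $T_n(z)$ belongs to the set $\Gamma(g_\theta(z))$ of $\varphi$. For almost every $z$, it follows that $\nabla_xc(g_\theta(z),T_n(z))\to\nabla\varphi^c(g_\theta(z))$. We conclude by dominated convergence and \eqref{eq:formula}.
\end{proof}

For $p=2$, this conclusion is false at the parameters given by Theorem~\ref{thm:fail}, even when $\nu_n=\nu$. Let $\psi$ be a Kantorovich potential, and let $e$ be a coordinate vector such that $\langle e,\cdot\rangle$ is not constant on $\Gamma(x)$ for a set of $x$ of positive $\mu_\theta$-measure. The critics $\psi\pm t\langle e,\cdot\rangle$ have duality gap $O(t)$. As $t\downarrow0$, they select respectively the largest and the smallest value of $\langle e,\cdot\rangle$ on $\Gamma(x)$. The two resulting gradients with respect to $b$ have different limits in the direction $e$.

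\section{Conclusion and discussion}

The singularity of the generated distribution does not by itself invalidate the WGAN gradient formula. For the two classes of networks studied here, the formula holds at almost every parameter, without regularization, when the latent dimension exceeds the dimension of the data. The obstruction found in~\cite{hlpr21} reappears in a stable form when the two dimensions are equal. Their example, in which both measures have dimension zero, is the simplest instance of this equality.

Three cases are not settled here. For ReLU generators and $p\notin\{1,2\}$, we locate the threshold only between $k-1$ and $k+1$. For $p=1$ the threshold is $k$, but failure at almost every parameter is proved only above $k+1$. Finally, for a curved generator outside the scope of Theorem~\ref{thm:main}(b), such as a smooth network facing fractal data or a ReLU network followed by $\tanh$, we do not know whether the factor two in Proposition~\ref{prop:twist} can be removed.

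\end{document}
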